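\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for a heavy-ball curve search method\\ under convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Donnini and Mansueto recently introduced a heavy-ball method for smooth optimization over a convex set. It backtracks along a parabola, and discards the momentum when the heavy-ball point violates a constraint that is active within a tolerance $\varepsilon_k$. Their main result states that every accumulation point of the iterates is stationary. We give a short, self-contained proof, in which all questions of feasibility are settled by one three-point convexity inequality. The original statement allows any decreasing sequence of tolerances, and in that generality it is false. We prove it for exactly those sequences for which it is true. These include the geometric tolerances used in the original experiments, which the original argument does not cover. Every remaining sequence vanishes faster than geometrically, and for each of them we construct a convex problem in the plane on which the method converges to a nonstationary point.
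\end{abstract}

\noindent\textbf{Keywords:} Curve search; Heavy-ball method; Convex constraints; Global convergence; Jamming.

\noindent\textbf{AMS classification:} 90C26; 90C30.

\section{Introduction}
\label{sec:intro}

This paper is concerned with the problem
\begin{equation}
\label{eq:problem}
\begin{aligned}
\min\ & f(x)\\
\text{s.t. }& g_i(x)\le 0,\quad i\in[m]=\{1,\dots,m\},
\end{aligned}
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable, possibly nonconvex, and each $g_i:\mathbb{R}^n\to\mathbb{R}$ is convex. We write $\Omega$ for the feasible set and $\Pi_\Omega$ for the Euclidean projection onto it.

The standard first-order methods for \eqref{eq:problem}, among them the projected gradient method and its spectral version, perform an Armijo search along a feasible descent direction \cite{bertsekas,spg}. Adding the momentum term of Polyak \cite{polyak} to such a direction can destroy both descent and feasibility. In the unconstrained case, Donnini, Lapucci and Mansueto \cite{dlm} recover descent by backtracking along a parabola that ends at the heavy-ball point and starts tangent to a descent direction. With constraints, feasibility can be recovered by projecting either the extrapolated point \cite{llss} or every trial point \cite{ls}.

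The method of Donnini and Mansueto \cite{dm} avoids these additional projections. It rejects the infeasible points of the parabola, and it discards the momentum whenever the heavy-ball point violates a constraint that is active within a tolerance $\varepsilon_k$. Tolerances of this kind are the classical protection against \emph{jamming}, that is, convergence to a nonstationary point through ever shorter steps \cite{wolfe,zoutendijk}. The main result of \cite{dm}, Proposition~3.7, asserts that all accumulation points are stationary for any decreasing sequence $\{\varepsilon_k\}$. Its proof, the only one known to us, uses two lemmas on B\'ezier curves, a feasibility result obtained by splitting the constraints into four classes, and a study of limit curves along three kinds of subsequences.

Here we replace this apparatus with one convexity inequality (Lemma~\ref{lem:convex}). We also have to correct the statement. At the end of case (iii), the proof in \cite{dm} infers from $\lim_k g_i(\tilde x_k)\ge0$, for certain auxiliary points $\tilde x_k$, that $g_i(\tilde x_k)\ge-\varepsilon_k$ for large $k$. This is justified if $\inf_k\varepsilon_k>0$, but not if $\varepsilon_k\to0$. Our results are as follows.
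\begin{enumerate}
\item[(i)] If $\inf_k\varepsilon_k>0$, the proof takes one paragraph (Step~1 of Theorem~\ref{thm:main} and Remark~\ref{rem:constant}).
\item[(ii)] Two more paragraphs give the result for every sequence of tolerances that does not \emph{collapse} (Definition~\ref{def:collapse}). This covers all geometric sequences, such as the choice $\varepsilon_k=0.1\cdot0.95^k$ of the experiments in \cite{dm}.
\item[(iii)] For every collapsing sequence, for instance $\varepsilon_k=2^{-k^2}$, and every choice of the other parameters, the assertion of \cite{dm} is false (Proposition~\ref{prop:counter}). The restriction in (ii) is therefore the weakest possible condition on the tolerances.
\end{enumerate}
We add no other hypothesis, and we drop two of those in \cite{dm}: differentiability of the constraints and boundedness of the heavy-ball directions.

Several ingredients are not ours. Viewing points of the curve as convex combinations is the starting point of \cite{dm}, and a similar device appears in \cite[Proposition~4.1]{llss}. The treatment of the rejected stepsize is the usual one for Armijo rules \cite[Section~2.2]{bertsekas}. Step~2 of the main proof is the trapping argument familiar from convergence proofs based on the \L ojasiewicz inequality \cite{ama}. The new observation is that, while the method is jamming, the constraint violation at the point $2x_k-x_{k-1}$ dominates $\varepsilon_k$ and contracts superlinearly.

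Section~\ref{sec:prelim} collects the definitions and the convexity inequality. Section~\ref{sec:main} describes the method, proves its convergence and states the counterexample, whose verification is in Appendix~\ref{app:proof}. Section~\ref{sec:ext} treats the non-monotone, spectral and adaptive variants, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

We use two standard notions.

\begin{definition}
A point $\bar x\in\Omega$ is \emph{stationary} for \eqref{eq:problem} if $\nabla f(\bar x)^\top(x-\bar x)\ge0$ for every $x\in\Omega$.
\end{definition}

\begin{definition}[{\cite[Section 2.2.1]{bertsekas}}]
\label{def:gr}
Directions $\{d_k\}$ are \emph{gradient-related} to $\{x_k\}\subseteq\Omega$ if, whenever a subsequence $\{x_k\}_{k\in K}$ tends to a nonstationary point, $\{d_k\}_{k\in K}$ is bounded and $\limsup_{k\in K}\nabla f(x_k)^\top d_k<0$.
\end{definition}

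The typical example is the projected gradient direction $d_k=\Pi_\Omega[x_k-\eta\nabla f(x_k)]-x_k$, with $\eta>0$.

\subsection{Quadratic Curves and a Convexity Inequality}

Given a point $x_k$ and two directions $d_k$ and $s_k$, the search curve of \cite{dlm,dm} is
\begin{equation}
\label{eq:curve}
\gamma_k(t)=x_k+t(1-t)\,d_k+t^2s_k,\qquad t\in[0,1].
\end{equation}
It leaves $x_k$ with velocity $d_k$ and ends at $x_k+s_k$. The next lemma is our only tool for handling the constraints.

\begin{lemma}
\label{lem:convex}
Let $x$ and $x+d$ belong to $\Omega$, let $\tilde t\in(0,1)$, and put $\tilde x=x+\tilde td$. If $w\in\mathbb{R}^n$, $a,b\ge0$ and $a+b\le\tilde t$, then
\[
g_i(x+ad+bw)\le a\,g_i(\tilde x)+b\,g_i(x+w),\qquad i\in[m].
\]
\end{lemma}

\begin{proof}
The point $x+ad+bw$ is the convex combination of $\tilde x$, $x+w$ and $x$ with weights $a/\tilde t$, $b$ and $1-a/\tilde t-b$. Apply the convexity of $g_i$, and then use $g_i(x)\le0$, $g_i(\tilde x)\le0$ and $a/\tilde t\ge a$.
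\end{proof}

\section{Global Convergence of the Curve Search Method}
\label{sec:main}

\subsection{Algorithmic Scheme}

Algorithm~\ref{alg:cs} is the method of \cite{dm}. We omit the stopping test, since only infinite runs are of interest.

\begin{algorithm}[ht]
\caption{The curve search method of \cite{dm}}
\label{alg:cs}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\Omega$; $\alpha,\beta>0$; $\tilde t,\delta,\sigma\in(0,1)$; decreasing tolerances $\varepsilon_k\ge0$
\STATE Put $x_{-1}=x_0$
\FOR{$k=0,1,2,\dots$}
\STATE Choose $d_k$, and put $\tilde x_k=x_k+\tilde td_k$ and $s_k=\alpha d_k+\beta(x_k-x_{k-1})$
\IF{$k=0$, or some $i\in[m]$ has $g_i(\tilde x_k)\ge-\varepsilon_k$ and $g_i(x_k+s_k)>0$}
\STATE Put $s_k=d_k$ \quad(\emph{restart})
\ENDIF
\STATE With $\gamma_k$ as in \eqref{eq:curve}, let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ such that
\[
\gamma_k(t)\in\Omega\qquad\text{and}\qquad f(\gamma_k(t))\le f(x_k)+\sigma t\,\nabla f(x_k)^\top d_k
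\]
\STATE Put $x_{k+1}=\gamma_k(t_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We refer to the inequality for $f$ in the curve search as the Armijo test. As in \cite{dm}, the directions are subject to the following requirement.

\begin{assumption}
\label{ass:dir}
For every $k$ we have $x_k+d_k\in\Omega$ and $\nabla f(x_k)^\top d_k<0$, and $\{d_k\}$ is gradient-related to $\{x_k\}$.
\end{assumption}

From now on, $s_k$ denotes the direction actually used in $\gamma_k$. After a restart $x_k+s_k$ is feasible, so the restart rule guarantees that
\begin{equation}
\label{eq:safe}
g_i(x_k+s_k)>0\quad\Longrightarrow\quad\text{iteration $k$ is not a restart, and } g_i(\tilde x_k)<-\varepsilon_k.
\end{equation}
Moreover, if $x_k\in\Omega$, Lemma~\ref{lem:convex} with $a=t(1-t)$, $b=t^2$ and $w=s_k$ gives
\begin{equation}
\label{eq:gcurve}
g_i(\gamma_k(t))\le t(1-t)\,g_i(\tilde x_k)+t^2g_i(x_k+s_k),\qquad t\in[0,\tilde t],\quad i\in[m].
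\end{equation}

\subsection{Convergence Analysis}

We first check that the method is well defined.

\begin{proposition}
\label{prop:defined}
Under Assumption~\ref{ass:dir}, every curve search terminates and every iterate is feasible.
\end{proposition}

\begin{proof}
Suppose $x_k\in\Omega$, so that $\tilde x_k\in\Omega$. By \eqref{eq:safe}, each $i$ satisfies $g_i(x_k+s_k)\le0$ or $g_i(\tilde x_k)<0$. In either case the right-hand side of \eqref{eq:gcurve} is nonpositive for small $t>0$. The Armijo test also holds for small $t>0$, because $(f\circ\gamma_k)'(0)=\nabla f(x_k)^\top d_k<0$ and $\sigma<1$. Hence $t_k$ exists and $x_{k+1}\in\Omega$.
\end{proof}

The convergence theorem uses two further assumptions. The first is taken from \cite{dm}, and the second is the necessary correction.

\begin{assumption}
\label{ass:level}
The set $\mathcal{L}_0=\{x\in\Omega\mid f(x)\le f(x_0)\}$ is compact.
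\end{assumption}

\begin{definition}
\label{def:collapse}
The sequence $\{\varepsilon_k\}$ \emph{collapses} if, from some index on, there are positive numbers $v_k\ge\varepsilon_k$ with $\sum_k\sqrt{v_{k+1}/v_k}<\infty$.
\end{definition}

\begin{assumption}
\label{ass:tol}
The sequence $\{\varepsilon_k\}$ does not collapse.
\end{assumption}

Collapse forces $v_{k+1}/v_k\to0$ and hence $\varepsilon_k^{1/k}\to0$. Thus Assumption~\ref{ass:tol} holds whenever the tolerances are bounded below by a positive geometric sequence.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:dir}--\ref{ass:tol}, the iterates of Algorithm~\ref{alg:cs} have accumulation points, and all of them are stationary for \eqref{eq:problem}.
\end{theorem}

\begin{proof}
The values $f(x_k)$ decrease, so the iterates lie in $\mathcal{L}_0$ and have accumulation points. Suppose that one of them, $\bar x$, is not stationary. Then $f(x_k)\downarrow f(\bar x)$. There are $r,c,C>0$ such that every large $k$ with $\|x_k-\bar x\|<r$ satisfies
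\begin{equation}
\label{eq:bounds}
\nabla f(x_k)^\top d_k\le-c,\qquad\|d_k\|+\|s_k\|\le C.
\end{equation}
Otherwise, the choices $r=c=1/j$ and $C=j$, $j=1,2,\dots$, would produce a subsequence that violates Definition~\ref{def:gr}, because $\|s_k\|\le(1+\alpha)\|d_k\|+\beta\operatorname{diam}\mathcal{L}_0$. By \eqref{eq:curve} and the Armijo test, \eqref{eq:bounds} implies
\begin{equation}
\label{eq:progress}
\|x_{k+1}-x_k\|\le Ct_k,\qquad \sigma c\,t_k\le f(x_k)-f(x_{k+1}).
\end{equation}

\emph{Step 1: near $\bar x$, the search is blocked by a constraint.}
Let $K$ be any infinite set of indices along which $x_k\to\bar x$. By \eqref{eq:progress}, $t_k\to0$ along $K$, so for large $k\in K$ the stepsize $u_k=t_k/\delta$ was tried and rejected. The mean value theorem, the continuity of $\nabla f$ and \eqref{eq:bounds} give, along $K$,
\[
f(\gamma_k(u_k))-f(x_k)-\sigma u_k\nabla f(x_k)^\top d_k=(1-\sigma)u_k\nabla f(x_k)^\top d_k+o(u_k)\le-(1-\sigma)c\,u_k+o(u_k).
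\]
So $u_k$ eventually passes the Armijo test, and it must violate some constraint $i_k$. Then $g_{i_k}(x_k+s_k)>0$ by \eqref{eq:gcurve}. In view of \eqref{eq:safe}, for all large $k\in K$,
\begin{equation}
\label{eq:blocked}
g_{i_k}(\gamma_k(u_k))>0,\qquad g_{i_k}(\tilde x_k)<-\varepsilon_k,\qquad\text{and iteration $k$ is not a restart.}
\end{equation}

\emph{Step 2: the whole sequence is trapped.}
Put
\[
V_k=\|x_k-\bar x\|+\frac{C+1}{\sigma c}\bigl(f(x_k)-f(\bar x)\bigr)\ \ge\ \|x_k-\bar x\|.
\]
If $k$ is large and $V_k<r$, then \eqref{eq:progress} gives $V_{k+1}\le V_k-t_k<r$. Since $\liminf_kV_k=0$, induction shows that this holds for all large $k$. Therefore $\sum_kt_k<\infty$ and $x_k\to\bar x$, so Step~1 applies with $K=\mathbb{N}$.

\emph{Step 3: the tolerances collapse.}
Let $k$ be large. As there is no restart,
\begin{equation}
\label{eq:hb}
\gamma_k(t)=x_k+\phi(t)\,d_k+\beta t^2(x_k-x_{k-1}),\qquad\text{where }\phi(t)=t(1-t)+\alpha t^2.
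\end{equation}
Put $v_k=\max_{i\in[m]}g_i(2x_k-x_{k-1})$. We apply Lemma~\ref{lem:convex} with $w=x_k-x_{k-1}$ to the two points
\[
\gamma_k(u_k)=x_k+\phi(u_k)\,d_k+\beta u_k^2\,w,\qquad 2x_{k+1}-x_k=x_k+2\phi(t_k)\,d_k+2\beta t_k^2\,w,
\]
whose coefficients are positive and tend to zero. Using \eqref{eq:blocked} and $\phi(u_k)\ge u_k/2$ for the first point, and $\tilde x_k\in\Omega$ for the second, we obtain
\[
0<-\tfrac12u_k\varepsilon_k+\beta u_k^2v_k,\qquad\qquad v_{k+1}\le2\beta t_k^2\,v_k.
\]
The first inequality says that $\varepsilon_k<2\beta u_kv_k$, so $v_k>0$ and $v_k\ge\varepsilon_k$ for large $k$. The second then gives $\sqrt{v_{k+1}/v_k}\le\sqrt{2\beta}\,t_k$, which is summable by Step~2. This contradicts Assumption~\ref{ass:tol}.
\end{proof}

\begin{remark}
\label{rem:constant}
If $\inf_k\varepsilon_k>0$, which is the case covered by the argument of \cite{dm}, Steps~2 and~3 are not needed. Indeed, \eqref{eq:gcurve} and \eqref{eq:blocked} give
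\[
(1-u_k)\,\varepsilon_k<u_k\,g_{i_k}(x_k+s_k),
\]
and the right-hand side tends to zero along $K$. This version of the proof works for any bounded directions $s_k$ that satisfy \eqref{eq:safe}.
\end{remark}

\subsection{Necessity of the Condition on the Tolerances}

The next proposition shows that Theorem~\ref{thm:main} contains every choice of tolerances for which \cite[Proposition~3.7]{dm} is valid. It is proved in Appendix~\ref{app:proof}.

\begin{proposition}
\label{prop:counter}
Let $\alpha,\beta>0$ and $\tilde t,\delta,\sigma\in(0,1)$ be arbitrary, and suppose that $\{\varepsilon_k\}$ collapses. Then there are an instance of \eqref{eq:problem} with $n=m=2$, linear constraints and a convex objective with Lipschitz gradient, and a point $x_0\in\Omega$, with the following properties. For $d_k=\Pi_\Omega[x_k-\nabla f(x_k)]-x_k$, Assumptions~\ref{ass:dir} and~\ref{ass:level} hold, $\{s_k\}$ is bounded, and Algorithm~\ref{alg:cs} converges to a nonstationary point.
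\end{proposition}

In the example, $d_k$ runs parallel to a side of $\Omega$ while the momentum pushes the iterates toward that side. They approach it fast enough to make the stepsizes summable, but never come within the tolerance that would cause a restart.

\begin{remark}
The threshold lies at factorial decay. Carleman's inequality \cite[Theorem~334]{hlp} states that $\sum_{k\ge1}(\rho_1\cdots\rho_k)^{1/k}\le e\sum_{k\ge1}\rho_k$ for nonnegative $\rho_k$. Taking $\rho_k=\sqrt{v_k/v_{k-1}}$, we see that collapse implies $\sum_{k\ge1}\varepsilon_k^{1/(2k)}<\infty$. Hence $\varepsilon_k=(k!)^{-p}$ satisfies Assumption~\ref{ass:tol} for $0<p\le2$. For $p>2$ it collapses, as the choice $v_k=\varepsilon_k$ shows.
\end{remark}

\section{Further Developments}
\label{sec:ext}

The proof carries over to the variants described in \cite[Section~4]{dm}.

\subsection{Non-monotone Curve Search}

Following \cite{gll}, replace $f(x_k)$ in the Armijo test by
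\[
F_k=\max_{0\le j\le\ell(k)}f(x_{k-j}),\qquad\ell(0)=0,\quad0\le\ell(k)\le\min\{\ell(k-1)+1,M\},
\]
where $M\in\mathbb{N}$ is fixed. This only relaxes the test, so Proposition~\ref{prop:defined} remains true. The following is \cite[Proposition~4.2]{dm} with Assumption~\ref{ass:tol} added. The backward induction in its proof is that of \cite{gll}.

\begin{proposition}
\label{prop:nm}
Under Assumptions~\ref{ass:dir}--\ref{ass:tol}, the iterates of the non-monotone method have a stationary accumulation point.
\end{proposition}

\begin{proof}
We have $F_{k+1}\le\max\{F_k,f(x_{k+1})\}=F_k$, so the iterates lie in $\mathcal{L}_0$. Suppose that no accumulation point is stationary. By compactness and Definition~\ref{def:gr}, there are $c,C>0$ such that \eqref{eq:bounds} holds for all large $k$. For such $k$ we have $\|x_{k+1}-x_k\|\le Ct_k$, and hence $|f(x_{k+1})-f(x_k)|\le Lt_k$ for a constant $L$.

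Fix a large $k$ and put $D_j=F_k-f(x_j)\ge0$ for $j\ge k$. The non-monotone test gives $\sigma c\,t_j\le F_j-f(x_{j+1})\le D_{j+1}$. Therefore
\[
D_j\le D_{j+1}+Lt_j\le AD_{j+1},\qquad\text{where }A=1+L/(\sigma c).
\]
Since $F_{k+M+1}=f(x_l)$ for some $l\in\{k+1,\dots,k+M+1\}$, it follows that
\[
\sigma c\,t_k\le D_{k+1}\le A^MD_l=A^M(F_k-F_{k+M+1}).
\]
Summing over $k$ gives $\sum_kt_k<\infty$, so the iterates converge to a nonstationary point. This is the conclusion of Step~2 of Theorem~\ref{thm:main}. Steps~1 and~3 now apply with $K=\mathbb{N}$, because $t_k\to0$ and a stepsize that passes the monotone test also passes the non-monotone one. They contradict Assumption~\ref{ass:tol}.
\end{proof}

Assumption~\ref{ass:tol} is necessary here as well. In the example of Appendix~\ref{app:proof} all rejected trial points are infeasible, so the non-monotone method produces the same iterates.

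\subsection{Spectral and Adaptive Momentum}

The spectral variant multiplies $\beta$ by a bounded positive factor before the restart test. The adaptive variant may reduce the momentum weight after that test, until $x_k+s_k\in\Omega$. In both cases \eqref{eq:safe} holds, and at iterations without a restart
\[
s_k=\alpha d_k+\beta_k(x_k-x_{k-1}),\qquad0\le\beta_k\le\bar\beta,
\]
for a constant $\bar\beta$. With $\beta_k$ in place of $\beta$, Step~3 still gives $v_k>0$, and then $\varepsilon_k<2\bar\beta u_kv_k$ and $v_{k+1}\le2\bar\beta t_k^2v_k$. Thus Theorem~\ref{thm:main} and Proposition~\ref{prop:nm} hold for every infinite run of these variants.

\section{Conclusions}
\label{sec:concl}

The global convergence of the method of \cite{dm} follows from one convexity inequality and two standard arguments for descent methods. The same proof identifies exactly which tolerances are safe. Tolerances that are bounded away from zero or decrease geometrically always are, while collapsing ones can make the method jam even on a convex problem in the plane. We have not addressed the question, raised in \cite{dm}, of whether every accumulation point of the non-monotone method is stationary.

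\appendix

\section{Supplementary Proof}
\label{app:proof}

\subsection*{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
We prescribe the stepsizes and the iterates, and then build a problem that produces them.

\emph{The stepsizes.} Let $\{v_k\}$ be as in Definition~\ref{def:collapse}. By supplying finitely many initial terms, we may assume that $v_k$ is defined, positive and at least $\varepsilon_k$ for all $k\ge0$. Fix a power $\theta$ of $\delta$ with $\theta\le1-\sigma$ and $\beta\theta^2<1-\delta^2$. For $k\ge1$, let $\tau_k$ be the smallest power of $\delta$ that is at least
\[
\min\Bigl\{\theta,\sqrt{v_k/(\beta v_{k-1})}\Bigr\}.
\]
Then $\tau_k\le\theta$ and $\sum_k\tau_k<\infty$, and $\beta\tau_k^2\ge v_k/v_{k-1}$ for all large $k$.

\emph{The iterates.} With $\phi$ as in \eqref{eq:hb}, define positive numbers $p_k$ and $q_k$ by
\[
p_1=\sqrt{1-\sigma},\quad p_{k+1}=\beta\tau_k^2p_k,\qquad\qquad q_1=1,\quad q_{k+1}=\phi(\tau_k)+\beta\tau_k^2q_k.
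\]
Both sequences are summable, since $\beta\tau_k^2\le\beta\theta^2<1$ and $\sum_k\phi(\tau_k)<\infty$. For $k\ge0$ put
\[
y_k=\sum_{j>k}p_j,\qquad z_k=\bar z+\sum_{j>k}q_j,\qquad\text{where }\bar z=1+\alpha+\beta\sum_{j\ge1}q_j.
\]
Comparison with a geometric series gives
\begin{equation}
\label{eq:tail}
p_{k+1}<y_k\le\frac{p_{k+1}}{1-\beta\theta^2}<\frac{p_{k+1}}{\delta^2}.
\end{equation}
The positive ratios $p_{k+1}/v_k$ are eventually nondecreasing, so they are bounded away from zero. Hence there is $\lambda>0$ such that $\lambda y_k>v_k\ge\varepsilon_k$ for all $k$.

\emph{The problem.} For $x=(z,y)\in\mathbb{R}^2$ let
\[
f(z,y)=z+\tfrac12\max\{y-y_1,0\}^2,\qquad g_1(z,y)=-z,\qquad g_2(z,y)=-\lambda y,
\]
and take $x_0=(z_0,y_0)$. The set $\Omega$ is the nonnegative quadrant, and Assumption~\ref{ass:level} holds. Since $\partial f/\partial z=1$, no point with $z>0$ is stationary. We show by induction that $x_k=(z_k,y_k)$.

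For $k=0$ we have $x_0-\nabla f(x_0)=(z_1,y_1)\in\Omega$, so $s_0=d_0=-(1,p_1)$. The unit step is accepted, because it decreases $f$ by
\[
1+\tfrac12p_1^2\ge\sigma(2-\sigma)=\sigma\|d_0\|^2.
\]

Let $k\ge1$. As $y_k\le y_1$ and $z_k>1$, we have $d_k=-\nabla f(x_k)=(-1,0)$. The heavy-ball point has first coordinate $z_k-\alpha-\beta q_k>0$, so it satisfies the first constraint. For the second constraint, $g_2(\tilde x_k)=-\lambda y_k<-\varepsilon_k$. Thus there is no restart, and
\[
\gamma_k(t)=\bigl(z_k-\phi(t)-\beta t^2q_k,\ y_k-\beta t^2p_k\bigr).
\]
Every trial stepsize $t\ge\tau_k/\delta$ is infeasible, since $\beta t^2p_k\ge p_{k+1}/\delta^2>y_k$ by \eqref{eq:tail}. The stepsize $\tau_k$ leads to the feasible point $(z_{k+1},y_{k+1})$ and decreases $f$ by
\[
q_{k+1}\ge\tau_k(1-\tau_k)\ge\sigma\tau_k=-\sigma\tau_k\nabla f(x_k)^\top d_k.
\]
Hence $t_k=\tau_k$, which completes the induction.

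The sequences $\{d_k\}$ and $\{s_k\}$ are bounded, $x_k+d_k\in\Omega$, and $\nabla f(x_k)^\top d_k\le-1$ for all $k$. So Assumption~\ref{ass:dir} holds. Nevertheless $x_k\to(\bar z,0)$, which is not stationary.
\end{proof}

\end{document}
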